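# Minimax generalization errors of semi-supervised regression under ambient and intrinsic smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract** Manifold regularization seeks a predictor that is regular both in the ambient space and along the data manifold. We determine how much unlabeled data improve the learning rate under such a pair of assumptions. Let the labels be bounded, and let the inputs lie on an unknown $d$-dimensional manifold whose geodesic balls of radius $t\le1$ have mass at least $c_0t^d$. No bound on curvature or reach is assumed. Let the regression function be Lipschitz along the manifold and $\alpha$-Hölder in the ambient space, $0<\alpha<1$. If the ambient dimension is large enough and $c_0$ is small enough in terms of $d$, then the minimax squared error from $n$ examples, $l$ of them labeled, is
$$l^{-\frac{2\alpha}{d+3\alpha-1}}+\big(l\,(n/\log n)^{\alpha/d}\big)^{-\frac{2\alpha}{d+3\alpha}}$$
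up to constant factors. A geodesic nearest neighbor algorithm attains it. Thus unlabeled data improve the exponent exactly when $\alpha(d+3\alpha-1)<d$. For $d\ge2$, no finite unlabeled sample gives the minimax rate that is available when the manifold is known.

**Keywords** semi-supervised learning, manifold regularization, minimax rate, geodesic nearest neighbors, isometric embedding

**MSC(2020)** 62G08, 62C20, 68T05

## 1 Introduction

In many learning tasks inputs are plentiful and labels are scarce. Semi-supervised methods try to make up for the missing labels by learning the geometry of the inputs. A standard example is the Laplacian regularized least squares algorithm (LapRLS) of Belkin, Niyogi and Sindhwani [3], which penalizes roughness twice, in the ambient space and along the data manifold. Cao and Chen [5] bounded its error in terms of the numbers $l$ and $u$ of labeled and unlabeled examples. In their bound the unlabeled examples remove a lower order term, and the learning rate stays the same. This raises the question of whether the two kinds of smoothness together allow unlabeled data to improve the rate, and by how much.

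Earlier answers depend on what is assumed about the manifold. On a fixed $d$-dimensional manifold, supervised methods already adapt to $d$, and Laplacian regularization does not improve their rate [4, 9]; see also [10]. Niyogi [13] showed that knowledge of the manifold can make an unlearnable problem learnable. Gains from finite samples were proved in [2, 6, 16], mostly for classes whose separation parameter shrinks with the sample size. For Lipschitz targets, Moscovich, Jaffe and Nadler [11] obtained the known-manifold rate $l^{-2/(d+2)}$ once $u$ exceeds a threshold determined by the curvature and branch separation of the manifold. Bayesian results on a fixed manifold are given in [14, 15]. Göpfert et al. [7] argued that a convincing improvement should hold over one fixed class of distributions, with $u$ a function of $l$ alone, and they gave examples in classification.

The purpose of this paper is to settle the question in that sense, when ambient smoothness is $\alpha$-Hölder continuity with $0<\alpha<1$ and intrinsic smoothness is Lipschitz continuity. The only quantitative assumption on the manifold is a lower bound on the mass of its geodesic balls. Theorem 5.6 gives the minimax error up to constants for all $l\ge2$ and $u\ge0$. Its lower bound needs ambient dimension at least $9d^2+35d+8$ and a small constant in the mass bound. For example, when $d=2$ and $\alpha=1/3$ the rates are as follows.

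| Information besides $l$ labeled examples | Minimax squared error |
|---|---|
| none | $l^{-7/27}(\log l)^{1/27}$ |
| $l^3\log l$ unlabeled examples | $l^{-1/3}$ |
| any larger finite number of unlabeled examples | $l^{-1/3}$ |
| the exact marginal distribution | $l^{-1/2}$ |

Between the first two rows, the error is a negative power of the product $l\,(n/\log n)^{\alpha/d}$, where $n=l+u$. This gives an exact rate of exchange between the two kinds of data. For $d\ge2$, the exponents for finite samples remain the same even if the manifold is an isometric copy of the unit cube and the target is a known multiple of an intrinsic coordinate.

Our upper bound does not try to recover geodesic distances, which is impossible here. It allows the neighborhood graph to join distant parts of the manifold, and it bounds the resulting error by counting how many parts fit into a set of given mass. The lower bounds use a random isometric embedding that no sample of a given size can resolve, together with a weave whose rows cannot be told from its columns. The general idea of hiding geometry between sample points appears in [1, 13, 16].

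## 2 Geodesic nearest neighbor algorithm

Let $\rho$ be a distribution on $\mathbb R^D\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho$. We observe independent labeled examples $(x_i,y_i)_{i=1}^l$ from $\rho$ and unlabeled examples $(x_i)_{i=l+1}^n$ from $\rho_X$, where $n=l+u$. LapRLS minimizes
$$\frac1l\sum_{i=1}^l(f(x_i)-y_i)^2+\frac{\lambda_1}{2n^2}\sum_{i,j=1}^nW_{ij}(f(x_i)-f(x_j))^2+\lambda_2\|f\|_K^2$$
over a reproducing kernel Hilbert space, where $W$ is the weight matrix of a neighborhood graph. Our lower bounds apply to every algorithm, and so to every choice of $K$, $W$, $\lambda_1$ and $\lambda_2$. For the upper bound we use the graph through its shortest paths, as in [11, 17].

Fix $\sigma>0$. A *chain* from $x\in\mathbb R^D$ to a sample point $x'$ is a sequence $x=p_0,p_1,\dots,p_N=x'$ in which $p_1,\dots,p_N$ are sample points and $|p_i-p_{i-1}|\le\sigma$. Its length is $\sum_i|p_i-p_{i-1}|$. Let $\hat d(x,x')$ be the least length of a chain, or $\infty$ if there is none.

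Given $k\le l$, let $R_k(x)$ be the $k$-th smallest of $\hat d(x,x_1),\dots,\hat d(x,x_l)$. Define
$$\hat f(x)=\frac1{|\mathcal N(x)|}\sum_{i\in\mathcal N(x)}y_i,\qquad \mathcal N(x)=\{i\le l:\hat d(x,x_i)\le R_k(x)\}.\tag{2.1}$$
Apart from the treatment of ties and of new inputs, this is the estimator of [11].

## 3 Problem setting

Fix $d\ge1$, $0<\alpha<1$ and $0<c_0\le1$. The letters $c,C$ denote positive constants depending only on these three numbers, and $\asymp$ denotes equality up to such constants.

**Definition 3.1.** The class $\mathcal P$ consists of the distributions $\rho$ for which $\rho_X$ is supported on a compact connected smooth $d$-dimensional submanifold $\mathcal M\subset\mathbb R^D$, possibly with boundary and corners, and
$$\rho_X(B_{\mathcal M}(x,t))\ge c_0t^d,\qquad x\in\mathcal M,\ 0<t\le1,\tag{3.1}$$
$$|f_\rho(x)-f_\rho(x')|\le\min\{d_{\mathcal M}(x,x'),\,|x-x'|^\alpha\},\qquad x,x'\in\mathcal M.\tag{3.2}$$
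Here $d_{\mathcal M}$ is the geodesic distance and $B_{\mathcal M}$ is an open geodesic ball.

The two bounds in (3.2) are pointwise counterparts of the two penalties of LapRLS. The class does not depend on $l$ or $u$. For $\mathcal P'\subset\mathcal P$, the minimax excess generalization error is
$$\mathcal R(l,u;\mathcal P')=\inf_{\tilde f}\sup_{\rho\in\mathcal P'}\mathbb E\|\tilde f-f_\rho\|^2_{L^2_{\rho_X}},$$
where the infimum is over all estimators.

If $\rho_X$ is given to the learner, the rate is the classical $l^{-2/(d+2)}$. Indeed, $\mathcal M$ can then be divided into $Ct^{-d}$ sets of geodesic diameter at most $t$, and averaging the labels in each set gives error $C(t^2+t^{-d}/l)$, as in [8, Chapter 4]. For small $c_0$, Assouad's lemma [18, Theorem 2.12], applied to bumps of width $t$ and height $\pm ct$ on a fixed cube, gives the matching lower bound.

To analyze (2.1), let $\bar f(x)$ be the average of $f_\rho(x_i)$ over $i\in\mathcal N(x)$. Conditioning on the inputs gives the decomposition
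$$\mathbb E(\hat f(x)-f_\rho(x))^2\le\frac1k+\mathbb E(\bar f(x)-f_\rho(x))^2.\tag{3.3}$$
The first term bounds the sample error. We call the second the *graph error*.

## 4 Estimate of the graph error

In this section $\rho\in\mathcal P$ and $\sigma=16\,(24\log n/(c_0n))^{1/d}$. Let $\rho_n$ be the empirical measure of all $n$ inputs, and put $c_1=4^{-d}c_0/2$.

**Lemma 4.1.** *If $\sigma\le1$, then with confidence at least $1-C/n$,*
$$\rho_n(B_{\mathcal M}(x,t))\ge c_1t^d\qquad\text{for all }x\in\mathcal M,\ \sigma/4\le t\le1.\tag{4.1}$$

*Proof.* Let $s=\sigma/16$. By (3.1), a maximal $s$-separated set in $(\mathcal M,d_{\mathcal M})$ has at most $Cn$ points. Consider the balls around them with radii $2^js\le1$, $j\ge0$. By Chernoff's inequality, each has empirical mass at least half its true mass, except with probability $\exp(-nc_0s^d/8)=n^{-3}$. There are at most $Cn\log n$ such balls. Every ball in (4.1) contains one of them of radius at least $t/4$. □

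On the event (4.1), for $p\in\mathcal M$, a sample point $q$ and $\sigma\le t\le1$,
$$d_{\mathcal M}(p,q)<t\quad\Longrightarrow\quad\hat d(p,q)\le3t.\tag{4.2}$$
To see this, divide a curve from $p$ to $q$ into $\lceil2t/\sigma\rceil$ arcs of length at most $\sigma/2$. Then replace each interior division point by a sample point within $\sigma/4$ of it.

The converse of (4.2) can fail badly. The next estimate replaces it. As in the proof of the Morse–Sard theorem, we cover a set of values of the function.

**Proposition 4.2.** *Assume (4.1). Let $x\in\mathcal M$, let $x'$ be a sample point with $R=\hat d(x,x')<\infty$, and put $m=\rho_n\{q:\hat d(x,q)<R\}$. For every $\sigma\le t\le1$,*
$$|f_\rho(x)-f_\rho(x')|\le(4t)^\alpha+\frac{m\,(4t+2\sigma^\alpha)}{c_1t^d}.$$

*Proof.* If $R\le3t$, the ambient bound in (3.2) suffices. Otherwise take a shortest chain from $x$ to $x'$. Let $p_j$ be its last point reached after a length less than $R-3t$. Then $|p_j-x'|\le3t+\sigma$, so $|f_\rho(p_j)-f_\rho(x')|\le(4t)^\alpha$.

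Choose a maximal subset of $\{p_0,\dots,p_j\}$ that is $2t$-separated for $d_{\mathcal M}$, and let $N$ be its size. The geodesic balls of radius $t$ around its points are disjoint. By (4.2), every sample point $q$ in them has $\hat d(x,q)<R$. Hence $Nc_1t^d\le m$.

By the intrinsic bound in (3.2), the values $f_\rho(p_0),\dots,f_\rho(p_j)$ lie in $N$ intervals of length $4t$. By the ambient bound, consecutive values differ by at most $\sigma^\alpha$. So the whole interval between $f_\rho(p_0)$ and $f_\rho(p_j)$ is covered by $N$ intervals of length $4t+2\sigma^\alpha$. □

**Proposition 4.3.** *Let $t=\max\{l^{-1/(d+3\alpha-1)},(\sigma^\alpha/l)^{1/(d+3\alpha)}\}$ and $k=\lceil t^{-2\alpha}\rceil$. For all $l\ge2$, $u\ge0$ and $x\in\mathcal M$,*
$$\mathbb E(\hat f(x)-f_\rho(x))^2\le Ct^{2\alpha}.$$

*Proof.* The error is at most $4$, so we may assume that $l$ is large. Since $l\sigma^{d+2\alpha}\le1$ and $t^{-2\alpha}\le l^{2/3}$, we have $\sigma\le t\le1$ and $2k/l\le c_1$.

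Condition on the unordered collection of inputs, and assume (4.1). The labeled inputs form a uniformly random subcollection of size $l$. Let $R^*$ be the least radius with $\rho_n\{q:\hat d(x,q)\le R^*\}\ge2k/l$. It is finite by (4.1) and (4.2).

The number of labeled points within this radius is hypergeometric, with mean at least $2k$ and variance at most its mean. By Chebyshev's inequality, $R_k(x)\le R^*$ except with probability $2/k$. In that case Proposition 4.2 applies to each $x_i$, $i\in\mathcal N(x)$, with $m\le2k/l$. By the choice of $t$,
$$|\bar f(x)-f_\rho(x)|\le Ct^\alpha+C\,\frac{t+\sigma^\alpha}{l\,t^{d+2\alpha}}\le Ct^\alpha.$$
Thus (3.3) is at most $C(t^{2\alpha}+1/k+1/n)\le Ct^{2\alpha}$. □

## 5 Lower bounds and the learning rate

In the lower bounds we assume that $D\ge9d^2+35d+8$ and that $c_0$ is sufficiently small in terms of $d$. Write $Q=[0,1]^d$ and $\mathbf e=(1,0,\dots,0)\in\mathbb R^d$. Fix a smooth nondecreasing function $\zeta$ with $\zeta=0$ on $[0,1/2]$ and $\zeta(t+1)=\zeta(t)+1$. Then $|\zeta(t)-t|\le1$.

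### 5.1 Hiding an isometric embedding

**Definition 5.1.** A *latent model* consists of a smooth Riemannian metric $G$ on $\mathbb R^d$ and a function $g:Q\to[0,1/2]$ that is $1$-Lipschitz for $G$, such that the normalized volume $\mu$ of $(Q,G)$ satisfies (3.1).

The class $\mathcal P(G,g)$ consists of those $\rho\in\mathcal P$ for which $x=\Phi(Z)$, where $Z\sim\mu$, $\Phi$ is a smooth isometric embedding of $(Q,G)$, and $y\in\{-1,1\}$ has conditional mean $g(Z)$.

A smooth map $\phi:\mathbb R^d\to\mathbb R^{2d+8}$ is *admissible* if its differential has norm at most $1/2$ with respect to $G$, and
$$|g(z)-g(z')|\le|\phi(z)-\phi(z')|^\alpha,\qquad z,z'\in Q.$$

In our examples $g=c_*g_0$, where $g_0:Q\to[0,1]$ is $C$-Lipschitz and $c_*=c_*(d,\alpha)>0$ is a small constant. It is then enough to check that $\phi$ is $C$-Lipschitz for $G$ and that
$$|g_0(z)-g_0(z')|\le C|\phi(z)-\phi(z')|^\alpha,\tag{5.1}$$
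since $\phi$ can be multiplied by a fixed small number. We write $\mathcal P_0$ for $\mathcal P(G,g)$ when $G$ is Euclidean and $g(z)=c_*z_1$.

An admissible map need not be isometric or even injective. The next lemma shows that this makes no difference to a finite sample.

**Lemma 5.2.** *Let $Z_0,\dots,Z_n$ be independent with law $\mu$, and let $y_1,\dots,y_l$ be the labels of $Z_1,\dots,Z_l$. For every finite family $\mathcal F$ of admissible maps,*
$$\mathcal R(l,u;\mathcal P(G,g))\ge\inf_{\hat g}\max_{\phi\in\mathcal F}\mathbb E(\hat g-g(Z_0))^2,$$
*where $\hat g$ ranges over randomized functions of $\phi(Z_0),\dots,\phi(Z_n),y_1,\dots,y_l$.*

*Proof.* We first construct a random smooth unit speed curve $\Gamma:[0,\infty)\to\mathbb T^3=\mathbb R^3/\mathbb Z^3$. Fix a nonzero smooth function $0\le\beta\le1/2$ with compact support in $(0,1/8)$. Let $v_0,v_1,\dots$ be independent and uniform in the unit disc. On the time interval $[m/8,(m+1)/8]$, give $\Gamma$ the velocity
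$$\big(\sqrt{1-\beta^2|v_m|^2},\ \beta v_m\big),\qquad\beta=\beta(t-m/8).$$

The displacement over this interval is $(H(v_m),v_m\int\beta)$, where $H$ is smooth and strictly concave. The sum of two consecutive displacements is therefore a function of $(v_m,v_{m+1})$ of rank three wherever $v_m\ne v_{m+1}$. Its law is absolutely continuous and dominates a multiple of Lebesgue measure on some ball. This has two consequences.

First, $\Gamma$ is almost surely injective. Times at distance less than $1$ are separated by the first coordinate. For more distant times, fix the two intervals containing them, and condition on all $v_m$ except two consecutive ones in between. A collision forces the sum of those two displacements into a smooth image of a square, which is a null set in $\mathbb T^3$.

Second, some convolution power of this law dominates a multiple of the uniform law on $\mathbb T^3$, so the powers converge to the uniform law in total variation. Let $0<t_0<\dots<t_n$, and condition on the $v_m$ of the intervals containing these times. The increments of $\Gamma$ between the times are then independent. Hence $(\Gamma(t_i))_i$ converges in total variation to independent uniform points when $t_0$ and all the gaps tend to infinity.

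Now let $\phi\in\mathcal F$. The form $G-(D\phi)^{\mathrm T}D\phi$ is positive definite, and its restriction to $Q$ extends to a smooth metric on a torus. Nash's theorem [12] states that every closed smooth Riemannian $d$-manifold has a smooth isometric embedding in $\mathbb R^N$, $N=d(3d+11)/2$. Let $\Theta:Q\to\mathbb R^N$ be the resulting embedding. By Fubini's theorem, after a suitable rotation the numbers $\Theta_j(Z_0),\dots,\Theta_j(Z_n)$ are almost surely distinct for each $j$. After a translation they are positive.

Regard $\mathbb T^3$ as a product of circles in $\mathbb R^6$. With independent copies $\Gamma_j$ of $\Gamma$, put
$$\Phi=(\phi,\Psi),\qquad\Psi(z)=\big(\eta\,\Gamma_j(\Theta_j(z)/\eta)\big)_{j=1}^N.$$
Then $(D\Psi)^{\mathrm T}D\Psi=(D\Theta)^{\mathrm T}D\Theta$, and $\Psi$ is almost surely injective. So $\Phi$ embeds $(Q,G)$ isometrically in dimension $2d+8+6N\le D$. By admissibility, it defines a member of $\mathcal P(G,g)$.

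As $\eta\to0$, the total variation distance between $(Z_i,\Psi(Z_i))_{i=0}^n$ and $(Z_i,\eta U_i)_{i=0}^n$ tends to zero, where the $U_i$ are uniform on $(\mathbb T^3)^N$ and independent of each other and of everything else. This holds for each of the finitely many $\phi$.

The risk of an estimator $\tilde f$ is $\mathbb E(\tilde f(\Phi(Z_0))-g(Z_0))^2$, and we may assume $|\tilde f|\le1$. Replacing each $\Psi(Z_i)$ by $\eta U_i$ changes its average over the curves by $o(1)$, and produces a randomized rule $\hat g$ as in the statement. □

We combine this with a coupling form of Assouad's lemma.

**Lemma 5.3.** *Let $Q_1,\dots,Q_k\subset Q$ be disjoint sets of $\mu$-measure $m$, on each of which $g$ oscillates by at most $a$. Assume $km\ge c$ and $lma^2\le C$. Let $\phi_{\omega,\xi}$ be admissible maps, indexed by $\omega\in\{+,-\}^k$ and by $\xi$ in a finite set.*

*A $\nu$-sample consists of independent variables $\xi,Z_0,\dots,Z_n$, with $\xi$ uniform, $Z_0\sim\mu(\cdot\mid Q_\nu)$ and $Z_i\sim\mu$ for $i\ge1$. Suppose that, whenever $\omega$ and $\omega'$ differ only at $\nu$, two $\nu$-samples can be coupled so that*

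1. *$Z_i'=Z_i$ unless both lie in $Q_\nu$;*
2. *with probability at least $c$, we have $|g(Z_0)-g(Z_0')|\ge ca$ and $\phi_{\omega,\xi}(Z_i)=\phi_{\omega',\xi'}(Z_i')$ for all $0\le i\le n$.*

*Then $\mathcal R(l,u;\mathcal P(G,g))\ge c'a^2$, where $c'>0$ depends only on $c$ and $C$.*

*Proof.* Fix such a pair, and let $N$ count the $1\le i\le l$ with $Z_i\in Q_\nu$. By Markov's inequality, the event in condition 2 and the bound $a^2N\le C':=2C/c$ hold together with probability at least $c/2$.

Condition on two such samples and on the internal randomness of $\hat g$. Under $\omega$ and $\omega'$, the rule $\hat g$ is then the same function of the labels. The two label laws $P,P'$ satisfy $\mathrm{KL}(P,P')\le2a^2N$, since all means lie in $[0,1/2]$. By [18, Lemma 2.6], $\sum_y\min\{P(y),P'(y)\}\ge\frac12e^{-\mathrm{KL}(P,P')}$. The two conditional risks therefore sum to at least $\frac14c^2a^2e^{-2C'}$.

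Average over the pairs, multiply by $m$, sum over $\nu$, and apply Lemma 5.2. □

### 5.2 A bound for every unlabeled sample size

**Proposition 5.4.** *If $d\ge2$, then $\mathcal R(l,u;\mathcal P_0)\ge c\,l^{-2\alpha/(d+3\alpha-1)}$ for all $l\ge2$ and $u\ge0$.*

*Proof.* The minimax risk is nonincreasing in $l$, so we may assume that $l$ is large. Put $r=l^{-1/(d+3\alpha-1)}$, $a=r^\alpha$, and
$$\phi_0(z)=\big((r/a)z_1+a\,\zeta(z_1/2a),\ z_2,\dots,z_d\big).$$
This is a $C$-Lipschitz diffeomorphism of $\mathbb R^d$. For $\Delta=|z_1-z_1'|\le1$,
$$|\phi_0(z)-\phi_0(z')|\ge\max\{r\Delta/a,\ \Delta/2-2a\}\ge c\Delta^{1/\alpha},$$
where we use the first term if $\Delta\le8a$ and the second otherwise.

Divide the slabs $2ja\le z_1\le(2j+1)a$ into boxes of size $a\times r\times\dots\times r$. Let $Q_1,\dots,Q_k$ be the interiors of those contained in $Q$. Then $m=ar^{d-1}$, $km\ge c$ and $lma^2=1$. The map $\phi_0$ sends each box affinely onto a cube of side $r$.

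In such a cube, with the origin at its center, rotate the first two coordinates through an angle that is a fixed smooth function of $|x|/r$. Take the angle to be $\pi$ for $|x|\le r/4$ and $0$ for $|x|\ge r/3$. Let $T_\omega$ perform this twist in the cubes with $\omega_\nu=-$. It preserves Lebesgue measure and is bi-Lipschitz with an absolute constant. Hence $\phi_\omega=T_\omega\circ\phi_0$ is $C$-Lipschitz and satisfies (5.1) with $g_0(z)=z_1$.

Couple the samples by $Z_i'=\phi_{\omega'}^{-1}(\phi_\omega(Z_i))$. This map preserves $Q_\nu$ and its measure, and fixes all other points. With probability at least $c$, the point $x=\phi_0(Z_0)$ satisfies $|x|\le r/4$ and $|x_1|\ge r/8$ in the coordinates of its cube. In that case the first coordinates of $Z_0$ and $Z_0'$ differ by at least $a/4$. Lemma 5.3 completes the proof. □

### 5.3 A bound for a limited unlabeled sample

We now thread $J$ pieces of the manifold, carrying $J$ successive levels of the target, through a $J\times J$ array. They follow either its rows or its columns. The two threadings differ only in how the strands are joined where they meet, and the joints will be too fine for the sample to resolve.

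**Proposition 5.5.** *Let $\sigma_n=(\log n/n)^{1/d}$ in Case I and $\sigma_n=n^{-1/d}$ in Case II. Put $\Lambda=(\sigma_n^\alpha/l)^{2\alpha/(d+3\alpha)}$. There is a constant $C_1$ such that, if*
$$\Lambda\ge C_1\,l^{-2\alpha/(d+3\alpha-1)},\tag{5.2}$$
*then $\mathcal R(l,u;\mathcal P)\ge c\Lambda$ in Case I, and $\mathcal R(l,u;\mathcal P_0)\ge c\Lambda$ in Case II.*

*Proof.* **Step 1. Scales.** A small constant $c_2\le1$ is fixed in Step 5, and $C_1$ is chosen after it. Since $\Lambda\le1$, condition (5.2) makes $l$ and $n$ as large as we wish. Choose $\sigma\in[c_2\sigma_n/2,c_2\sigma_n]$ so that $\delta=\sigma^\alpha$ is the reciprocal of an integer. Put
$$J=\big\lfloor\delta^{-1}(\delta/l)^{\alpha/(d+3\alpha)}\big\rfloor,\qquad a=J\delta,\qquad r=a^{1/\alpha},\qquad h=r/J.$$
The number inside the floor equals $(l\sigma^{d+2\alpha})^{-\alpha/(d+3\alpha)}$, which exceeds a positive power of $n$. Thus, for some $\kappa=\kappa(d,\alpha)>0$,
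$$a^2\asymp\Lambda,\qquad lJr^da^2=\frac{l\,r^{d+3\alpha}}{\delta}\le1,\qquad \frac h\sigma=J^{1/\alpha-1}\ge n^\kappa.\tag{5.3}$$
Also $a$ is small, and (5.2) gives $r/\delta\le1/(l\,r^{d+3\alpha-1})\le1/20$.

**Step 2. Routes.** For $b\in\mathbb Z$ let $I_b=\{bJ,\dots,bJ+J-1\}$. Let $e_0,e_1,e_2,e_3$ be $(1,0),(0,1),(-1,0),(0,-1)$, with indices modulo $4$. A *passage* of block $b$ is a pair $p=(v,q)\in I_b^2\times\mathbb Z_4$. Its *corner* and *entrance* are
$$w(p)=v+e_q/2,\qquad A(p)=v+(e_{q-1}+e_q)/4.$$
The four corners at $v$ span a diamond, and the entrances are the midpoints of its sides.

Call $p$ *interior* if $v+e_q\in I_b^2$, and in that case define its *twin* $p^*=(v+e_q,q+2)$. Distinct passages share a corner only if they are twins. Put $\operatorname{sgn}p=1$ for $q\in\{0,1\}$ and $-1$ otherwise, so that twins have opposite signs.

Let $R(v,q)=(v,q+1)$. Define $S_+p=Rp^*$ if $p$ is interior and $q$ is even, and $S_+p=Rp$ otherwise. Define $S_-$ in the same way with $q$ odd. Then
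$$S_-p^*=S_+p\ \text{ for interior }p,\qquad S_-p=S_+p\ \text{ for all other }p.\tag{5.4}$$
Along a row, $S_+$ travels right through $q=3,0$ and returns through $q=1,2$. So the $4J$ passages with $v_2=j$ form one cycle of $S_+$. Likewise, those with $v_1=j$ form one cycle of $S_-$. Each cycle contains exactly one *initial* passage $p_j=((j,j),0)$.

**Step 3. The model and the maps.** Choose $\asymp\delta/r^d$ *centers* $o$ with disjoint balls $B(o,5r)\subset[0,\delta/2]\times[0,1]^{d-1}$. Put $o_j=o+j\delta\mathbf e$ for $j\in\mathbb Z$. In $B(o_j,5r)$ write
$$z=o_j+t\theta,\quad|\theta|=1,\qquad\tau=4J\,\frac{(t/r)^d-1}{2^d-1}.$$
For $r/2\le t\le5r$ we have $d\tau/dt\asymp1/h$.

The *shell* around $o_j$ is the set $r\le t<2r$, that is, $0\le\tau<4J$. The *cell* $(o,b)$ is the union of the shells around $o_j$, $j\in I_b$. Let $Q_1,\dots,Q_k$ be the cells contained in $Q$ with $b$ even. Use $S=S_{\omega_\nu}$ in $Q_\nu$, and $S=S_+$ in all other cells.

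Give a point of the shell around $o_j$ the passage $p=S^{\lfloor\tau\rfloor}p_j$ and the *phase* $s=\tau-\lfloor\tau\rfloor$. For either choice of $S$, the triple $(p,s,\theta)$ is a system of coordinates on the cell. In these coordinates, normalized Lebesgue measure is the product of the uniform measures.

Next we define a random vector field on $\mathbb R^{d+1}$, using the usual covering by shifted grids. For $0\le\iota\le d+1$, let $\mathcal C_\iota$ be the tiling by unit cubes shifted by $\iota(1,\dots,1)/(d+2)$. Give each cube $U$ a translate $\psi_U$ of a fixed smooth bump, supported in its interior and equal to $1$ at distance at least $1/(2d+4)$ from its boundary. For independent fair signs $\xi_U$, put
$$V=\Big(\sum_{U\in\mathcal C_\iota}\xi_U\psi_U\Big)_{\iota=0}^{d+1}.$$
Each coordinate of a point is closer than $1/(2d+4)$ to the grid values of at most one tiling. Hence $|V|\ge1$ everywhere. Take an independent copy $V_{o,w}$ for each center $o$ and corner $w$. Let $\xi$ collect the finitely many signs that will be used on $Q$, and fix the others.

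Define $P(o_j+t\theta)=o_j+\varrho(t)\theta$ in the balls, and $P(z)=z$ elsewhere. Here $\varrho$ is smooth, with $0\le\varrho(t)\le t$, $0\le\varrho'\le C$, and $\varrho(t)=t$ for $t\ge4r$. The remaining choices depend on the case.

*Case I.* Take $\varrho=\varrho_0:=0$ on $[0,3r]$, and $g_0(z)=P(z)_1$. Choose $L\asymp h/\sigma$ closed intervals in $(1/3,2/3)$, called *necks*, of length $\sigma/h$ and with gaps $4\sigma/h$. Let $\lambda(s)\in[\sigma/r,1]$ be smooth, equal to $\sigma/r$ on the necks, and equal to $1$ at distance at least $\sigma/h$ from them. Let $G=dt^2+\lambda(s)^2t^2d\theta^2$ in the shells, and let $G$ be Euclidean elsewhere.

*Case II.* Let $G$ be Euclidean and $g_0(z)=z_1$. Take $\varrho(t)=t$ on $[0,r]$. Let $\varrho$ equal a constant $\varrho_0\in[r,2r]$ where $1/5\le\tau\le4J-1/5$. Require $\varrho'\ge1$ outside the interval $I=\{t:1/10\le\tau\le4J-1/10\}$.

Condition (3.1) is clear in Case II. In Case I, every $G$-ball contains the Euclidean ball of the same center and radius $\ell$. If $\ell\ge C\sigma$, a fixed fraction of that ball lies in the part of $Q$ where $G$ is Euclidean. If $\ell<C\sigma$ and the ball meets a shell, move radially by less than $\ell/2$ and then along a sphere $t=\text{const}$ by less than $\ell/2$. These spheres have $G$-radius at least $\sigma$, so the points reached have volume at least $c\ell^d$. The total volume lies in $[c,1]$, and (3.1) follows.

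In both cases the cells $Q_\nu$ have a common measure $m\asymp Jr^d$, and $k\asymp\delta/(r^da)$. Hence $km\ge c$, and $lma^2\le C$ by (5.3). Under $\mu(\cdot\mid Q_\nu)$, the law of $(p,s,\theta)$ does not depend on $\omega$, and $p$ is uniform and independent of $(s,\theta)$.

Finally, set
$$\phi=\phi_{\omega,\xi}=(E\circ P,\ T,\ h\,\Xi,\ F)\in\mathbb R^{2d+8}.$$
The first two components are given by
$$E(x)=\Big(\frac{\delta}{2\pi}e^{2\pi\mathrm ix_1/\delta},\,x_2,\dots,x_d,\ a\,\zeta(x_1/2a)\Big),\qquad T=h\,\chi_0(t/r)\,e^{2\pi\mathrm i\tau}.$$
Here $\chi_0$ is smooth, supported in $(1/2,3)$ and equal to $1$ on $[1,2]$, and $T=0$ outside the balls.

Outside the shells put $\Xi=\zeta(z_1/\delta)(1,1)+(1,-1)/4$ and $F=0$. For the shells, fix a smooth $\chi:[0,1]\to[0,1]$ that equals $1$ near $0$ and $1$ and vanishes on $[1/3,2/3]$. With $w=w(p)$, put
$$\Xi=\begin{cases}w+\chi(s)\,(A(p)-w),&s\le1/2,\\ w+\chi(s)\,(A(Sp)-w),&s\ge1/2,\end{cases}$$
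$$F=\sigma\,(1-\chi(s))\,\operatorname{sgn}(p)\,V_{o,w}\big(hs/\sigma,\ \varrho_0\theta/\sigma\big).$$

These pieces fit together smoothly, since $\Xi=A(p_j)$ on the part of $B(o_j,5r)$ outside the shell. The pair $(h\Xi,F)$ is $C$-Lipschitz in $(h\tau,\varrho_0\theta)$ along each closed cycle, with $\tau$ taken modulo $4J$. It follows that $\phi$ is $C$-Lipschitz for the Euclidean metric. In Case I, both $\phi$ and $g_0$ depend only on $t$ within a shell, so they are also $C$-Lipschitz for $G$.

**Step 4. The Hölder condition.** Consider two shell points over the same center $o$, with equal values of $s$ and $\varrho_0\theta$ but different passages. We claim that
$$\text{their values of }(h\Xi,F)\text{ are at distance at least }\sigma/6.\tag{5.5}$$
As $S$ is injective, the two entrances in the formula for $\Xi$ are distinct, and so are at least $1/2$ apart. If the corners agree, the passages are twins, and the distance is at least $\max\{h\chi/2,\,2\sigma(1-\chi)\}$. If the corners differ, they are at $\ell^1$-distance at least $1$. Each entrance is at $\ell^1$-distance $1/2$ from its corner. The values of $\Xi$ are then at $\ell^1$-distance at least $\max\{1-\chi,\chi-1/2\}\ge1/4$. This proves (5.5).

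Now let $z,z'\in Q$, and put $\epsilon=|\phi(z)-\phi(z')|$ and $\Delta=|P(z)_1-P(z')_1|$. By the form of $E$, there is an integer $N$ with
$$|P(z)+N\delta\mathbf e-P(z')|\le2\epsilon.\tag{5.6}$$

*Suppose first that $\epsilon\le c_3\sigma$*, for a small constant $c_3$. We show that $N=0$.

- If neither point is in a shell, use $\zeta(z_1/\delta)=\zeta(P(z)_1/\delta)$. It gives $\epsilon/h\ge|N|-C\epsilon/\delta$, so $N=0$.
- If only $z$ is in a shell, around $o_j$, then $z'\in B(o_{j+N},5r)$ and $\Xi(z')=A(p_{j+N})$. One coordinate of $\Xi(z)$ is within $1/2$ of $j$. Thus $\epsilon/h\ge|N|-3/4$, so $N=0$.
- If both points are in shells, (5.6) shows that they have the same center and that $\varrho_0|\theta-\theta'|\le C\epsilon$. The component $T$ shows that $\tau-\tau'$ is within $C\epsilon/h$ of an integer. Slide $z'$ along its closed cycle to the phase of $z$, and replace $\theta'$ by $\theta$. This changes $(h\Xi,F)$ by at most $C\epsilon$, so by (5.5) the two passages now agree. Hence $N=0$, and $\tau-\tau'$ is within $C\epsilon/h$ of a multiple of $4J$.

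In particular $\Delta\le2\epsilon$, which gives (5.1) in Case I.

In Case II we show that $|z-z'|\le C\epsilon$. This is immediate from (5.6) unless both points lie in one ball $B(o_j,5r)$. There $\varrho(t)\ge t/4$, so (5.6) gives $t'|\theta-\theta'|\le C\epsilon$ and $|\varrho(t)-\varrho(t')|\le2\epsilon$. If the interval between $t$ and $t'$ misses $I$, then $|t-t'|\le2\epsilon$. Otherwise both radii are within $2\epsilon$ of $I$, so $\tau,\tau'\in[1/20,4J-1/20]$. The multiple of $4J$ found above is then zero, and $|t-t'|\le C\epsilon$.

*Suppose next that $\epsilon>c_3\sigma$.* Then $\delta\le C\epsilon^\alpha$. Since $|z_1-z_1'|\le\Delta+\delta$, it suffices in both cases to prove $\Delta\le C\epsilon^\alpha$ when $\Delta\ge20\delta$. If $\Delta\ge8a$, the last coordinate of $E$ gives $\epsilon\ge\Delta/4$, which is enough because $\Delta\le1$. For $20\delta\le\Delta\le8a$ we prove
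$$\epsilon\ge\frac{h\Delta}{4\delta}=\frac{r\Delta}{4a}.\tag{5.7}$$
This implies $\Delta/8a\le(\Delta/8a)^\alpha\le(\epsilon/2r)^\alpha$, and hence $\Delta\le8\epsilon^\alpha$.

If the points are in shells over different centers, (5.6) gives $\epsilon\ge3r$, and (5.7) holds. For the other possibilities, call a coordinate of $\Xi(z)$ *accurate* if it is within $2$ of $P(z)_1/\delta$. Outside the shells both coordinates are accurate. In a cell the second is accurate if $S=S_+$, and the first if $S=S_-$.

If $z$ and $z'$ share an accurate coordinate, then $|\Xi(z)-\Xi(z')|\ge\Delta/\delta-4$. Otherwise they lie in cells $(o,b)$ and $(o,b')$, say with $b<b'$. Both coordinates of $\Xi(z)$ are then at most $b'J-1/2$, and both coordinates of $\Xi(z')$ are at least this number. Using the accurate coordinate of each point in turn and averaging gives $|\Xi(z)-\Xi(z')|\ge\Delta/(2\delta)-2$. Either bound yields (5.7). Thus (5.1) holds for all $\omega$ and $\xi$.

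**Step 5. The coupling.** Let $\omega_\nu=+$ and $\omega'_\nu=-$, with all other entries equal. For $z\in Q_\nu$, the value $\phi(z)$ is a function, not depending on $\omega$ or $\xi$, of the following data:
$$w(p),\quad s,\quad\theta,\quad F,\qquad p\ \text{ if }s\le1/3,\qquad Sp\ \text{ if }s\ge2/3.\tag{5.8}$$
This is clear for $T$ and $\Xi$. The last coordinate of $E\circ P$ is constant on the cell because $b$ is even, and its other coordinates depend only on $\varrho(t)\theta$. Finally, $\varrho(t)=\varrho_0$ unless $p$ is initial and $s<1/5$, or $Sp$ is initial and $s>4/5$. In these two cases $\tau=s$ and $\tau=4J-1+s$, respectively.

Take a $\nu$-sample, and consider its points in $Q_\nu$ with interior passages. Such a point *uses* the sign $\xi_U$ of $V_{o,w(p)}$ if $\psi_U(hs/\sigma,\varrho_0\theta/\sigma)\ne0$. Link two points if they use a common sign. Call a connected component *late* if it contains a point of phase at least $2/3$.

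In every late component, replace each passage by its twin and reverse every sign that is used. Keep everything else fixed. Let $\xi'$ be the new signs, and let $Z_i'$ be the points that have the new coordinates under $S_-$.

The result is again a $\nu$-sample. To see this, condition on the points outside $Q_\nu$ and on $(w(p),s,\theta)$ for those inside. The choices between twins and the signs in $\xi$ are then independent fair coins, and we have reversed a fixed set of them.

The coupling preserves $F$ at every point. In a late component both factors $\operatorname{sgn}(p)$ and $V_{o,w}$ change sign, and elsewhere neither does. By (5.4), it also preserves $Sp$ at every point of phase at least $2/3$. Hence all the data (5.8) are preserved unless some component is *crossing*, meaning that it contains phases $s\le1/3$ and $s\ge2/3$. Linked points have the same corner, and their phases differ by less than $\sigma/h$.

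*Crossings in Case I.* A crossing component has a point in each of the $L$ necks at its corner. The part of the cell belonging to one neck at one corner has measure at most $C\sigma r^{d-1}(\sigma/r)^{d-1}=C\sigma^d$. The point $Z_0$ occupies at most one such part.

Replace $Z_1,\dots,Z_n$ by a Poisson sample of mean size $2n$. This sample has at least $n$ points with probability at least $1/2$, and adding points preserves a crossing. In the Poisson sample the parts are empty independently, each with probability at least $e^{-2Cn\sigma^d}\ge n^{-\kappa/2}$ if $c_2$ is small. There are at most $4J^2$ corners, so the original crossing probability is at most
$$8J^2\exp\big(-(L-1)\,n^{-\kappa/2}\big).$$
This tends to zero, because $L\ge cn^\kappa$ and $J\le1/\delta\le Cn$.

*Crossings in Case II.* The points linked to a given point form a set of measure at most $C\sigma^d$. After deleting $Z_0$, a crossing component still contains a simple path with $L'=\lceil h/(7\sigma)\rceil$ links. The probability of such a path is at most $n(Cn\sigma^d)^{L'}\le n2^{-L'}$ if $c_2$ is small. This also tends to zero, by (5.3).

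It remains to compare the targets. Let $(v,q)$ be the passage of $Z_0$, so that $v$ is uniform on $I_b^2$. Under $S_+$, the point $Z_0$ lies in the shell with index $v_2$. Under $S_-$, the point $Z_0'$ lies in a shell whose index is within $1$ of $v_1$. Therefore
$$|g_0(Z_0)-g_0(Z_0')|\ge\delta\,(|v_1-v_2|-2).$$
For large $J$ this is at least $a/4$ with probability at least $1/2$. All the hypotheses of Lemma 5.3 now hold, and $a^2\asymp\Lambda$. □

### 5.4 The learning rate

**Theorem 5.6.** *Let $d\ge1$ and $0<\alpha<1$. Suppose that $D\ge9d^2+35d+8$ and that $c_0$ is sufficiently small in terms of $d$. Then for all $l\ge2$ and $u\ge0$, with $n=l+u$,*
$$\mathcal R(l,u;\mathcal P)\ \asymp\ l^{-\frac{2\alpha}{d+3\alpha-1}}+\Big(l\,\Big(\frac n{\log n}\Big)^{\alpha/d}\Big)^{-\frac{2\alpha}{d+3\alpha}}.\tag{5.9}$$
*The estimator (2.1), tuned as in Section 4, attains the upper bound for every $D$ and $c_0$.*

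*If $d\ge2$, the lower bound with $n/\log n$ replaced by $n$ holds already for $\mathcal P_0$. In that class the inputs are uniform on an isometrically embedded unit cube, and the target is $c_*$ times the first intrinsic coordinate.*

*Proof.* Integrating Proposition 4.3 over $x$ gives the upper bound. For $d\ge2$, the first term is a lower bound by Proposition 5.4. For $d=1$ it equals $l^{-2/3}$, the classical lower bound for a known marginal recalled in Section 3. If the second term is less than $C_1$ times the first, nothing more is needed. Otherwise Proposition 5.5 applies. □

Put $\gamma=d/(\alpha(d+3\alpha-1))$. Comparing the two terms of (5.9) shows that unlabeled data improve the exponent if and only if $\gamma>1$. This includes every $\alpha\le1/2$. The exponent then rises from
$$\frac{2\alpha(d+\alpha)}{d(d+3\alpha)}\qquad\text{to}\qquad\frac{2\alpha}{d+3\alpha-1},$$
and an unlabeled sample of order $l^\gamma\log l$ is necessary and sufficient for the full gain.

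For $d=1$ the final exponent is the known-manifold exponent $2/3$. For $d\ge2$ it is strictly smaller than $2/(d+2)$, however fast $u$ grows with $l$. Requiring more intrinsic derivatives cannot improve it, since the targets in $\mathcal P_0$ are linear. This is consistent with [11], where the required unlabeled sample size depends on the manifold, whereas (5.9) is uniform over the class.

Two questions remain open. We have not determined the least ambient dimension in which (5.9) holds. Also, while LapRLS cannot beat (5.9), we have not shown that it attains this rate with its usual Gaussian weights.
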